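\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[parfill]{parskip}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{Tr}}

\title{A Dichotomy for the Approximability of Polynomial Optimization over Quaternions and Other Real Algebras}
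\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation algorithms for sphere-constrained homogeneous polynomial optimization have recently been extended from the real and complex numbers to the commutative quaternions. We determine how far this extension can go. For every finite-dimensional real algebra and every degree $d\ge3$, one of two alternatives holds. In the first, the problem is equivalent up to constant factors to approximating the spectral norm of a real tensor, and it admits the ratio $\Omega((\ln n/n)^{(d-2)/2})$. In the second, it admits no positive ratio unless $\mathrm P=\mathrm{NP}$. Random sampling then recovers an $\Omega(n^{-d/2})$ fraction of the gap between the mean and the maximum, and this exponent is optimal. The commutative quaternions always satisfy the first alternative. Hamilton's quaternions satisfy the second exactly for even $d\ge4$, and the split quaternions exactly for even $d\ge6$. The proof applies to every linear family of forms that is closed under linear substitutions: in degree at least four, a single nonzero nonnegative member makes nonnegativity in the family $\forall\mR$-complete and not semidefinite representable.
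\end{abstract}

\section{Introduction}

Several four-dimensional algebras go by the name of quaternions. Hamilton's quaternions $\mH$ are the usual model for rotations and color images. Segre's commutative quaternions $\mH_c$ give up division in exchange for commutativity, and the split quaternions $\mH_s$ have neither property. Polynomial optimization over these algebras is a recent subject. He, Jiang, Wang and Zhu \cite{source} gave approximation algorithms over $\mH_c$, which they presented as a first step towards quaternion versions of the real and complex theory. Liu and Wang \cite{liuwang} then developed convergent semidefinite hierarchies over $\mH$.

In the real domain, worst-case guarantees were obtained by Luo and Zhang \cite{luozhang} for quartic forms and by He, Li and Zhang \cite{hlz} for forms of any degree $d$. On the sphere, So \cite{so} and He et al.\ \cite{hjlz} reached the ratio $\Omega((\ln n/n)^{(d-2)/2})$. Jiang, Li and Zhang \cite{jlz} treated the complex domain. The real results depend on parity. For odd $d$ they give a fraction of the maximum, whereas for even $d$ they give only a fraction of the gap between the minimum and the maximum. Some weakening is necessary, since deciding nonnegativity of a real quartic form is NP-hard \cite{murty,lnqy}. The complex results have no such distinction, but it appears again over $\mH_c$ in \cite[Theorem 5.1]{source}.

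This raises the question of which algebras and degrees admit an approximation ratio at all. We answer it for the model
\[
(P)\qquad \max\ \re H(x)\quad\text{s.t.}\quad x\in\bS^n=\{x\in\mA^n:\|x\|=1\},
\]
where $\mA$ is any fixed finite-dimensional real algebra and $H$ is homogeneous of a fixed degree $d\ge3$. Call the model \emph{balanced} if zero is its only objective function that is nonnegative everywhere.

In the balanced case, we show that finitely many linear maps of $\mA$ can take the place of a $d$th root of $-1$. This gives a true ratio $\Omega((\ln n/n)^{(d-2)/2})$, and an equivalence with the real tensor spectral norm (Theorem \ref{thm.balanced}). Our main result concerns the unbalanced case (Theorem \ref{thm.main}). There, deciding whether the maximum is positive is complete for the existential theory of the reals, and no positive ratio is possible unless $\mathrm P=\mathrm{NP}$. One can instead measure the gain over the mean, following H{\aa}stad and Venkatesh \cite{hv}. In that measure a random point achieves $\Omega(n^{-d/2})$, and achieving $n^{-d/2+\epsilon}$ is NP-hard. The last statement applies in particular to real forms of mean zero, and so gives an obstruction in the even-degree case left open by Hsieh et al.\ \cite{hkpt}. Table \ref{tab} lists the outcome for some common algebras.

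\begin{table}[ht]
\centering
\caption{Degrees $d\ge3$ in which $(P)$ has no approximation ratio, assuming $\mathrm P\ne\mathrm{NP}$.}\label{tab}
\begin{tabular}{ll}
\toprule
Algebra & Degrees\\
\midrule
Complex numbers, commutative quaternions, biquaternions & none\\
Real numbers, Hamilton quaternions, dual quaternions & $4,6,8,\ldots$\\
Split quaternions & $6,8,10,\ldots$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier hardness results each treat one class of forms. Ahmadi et al.\ \cite{aopt} proved that convexity of quartics is NP-hard to decide, and it is in fact $\forall\mR$-complete \cite{bdj}. Lai, Lim and Ye \cite{lly} proved NP-hardness of optimization over Grassmannians. Building on Scheiderer \cite{scheiderer}, Bettiol, Kummer and Mendes \cite{bkm} showed that nonnegative sectional curvature has no semidefinite representation. Here we know only that the class contains some nonzero nonnegative form, which may have many zeros, so a reduction cannot be tailored to it. The new step is to obtain the gadget from an extremal problem in fixed dimension. Extremality makes the reduction exact, whatever the class is. The same theorem therefore applies to convexity and sectional curvature as well.

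Section \ref{sec.prelim} introduces the model and classifies the main examples. Section \ref{sec.prob} proves the probability inequality for random sampling. Sections \ref{sec.bal} and \ref{sec.unbal} treat the balanced and unbalanced cases, and Section \ref{sec.ex} gives further examples. Two proofs are deferred to the appendices.

\section{Preliminaries and the Motivating Example}\label{sec.prelim}

\subsection{Vector and Tensor Operations}
Fix $V=\mR^a$. We regard $x=(x_1,\ldots,x_n)\in V^n$ as the real $n\times a$ matrix with rows $x_i$. Its Frobenius norm is $\|x\|$, and $\bS^n$ is the unit sphere of $V^n$. For $G\in\mR^{b\times n}$, the entries of $Gx\in V^b$ are real linear combinations of the $x_i$. For $T\in\mR^{a\times a}$, the vector $xT\in V^n$ results from applying one linear map to every $x_i$.

A tensor $S$ of order $d$ on a Euclidean space $X$ is identified with its multilinear form. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The spectral norm $\|S\|_\sigma$ is the optimal value of
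\[
(F)\qquad \max\ S(u^1,\ldots,u^d)\quad\text{s.t.}\quad u^k\in X,\ \|u^k\|=1,\ k=1,\ldots,d.
\]
A form $f$ of degree $d$ is identified with its symmetric tensor. Banach's theorem \cite{banach} states that $\|f\|_\sigma=\max_{\|u\|=1}|f(u)|$. For independent uniform signs $\beta_k$, the polarization formula (see \cite{hlz}) reads
\begin{equation}\label{eq.polar}
d!\,f(u^1,\ldots,u^d)=\E\Big[\beta_1\cdots\beta_d\,f\Big(\sum_{k=1}^d\beta_ku^k\Big)\Big].
\end{equation}
The Kronecker product of a tensor $M$ on $\mR^N$ and a tensor $S$ on $X$ is the tensor on $X^N$ given by
\[
(M\boxtimes S)(u^1,\ldots,u^d)=\sum_{i_1,\ldots,i_d=1}^NM_{i_1\cdots i_d}\,S(u^1_{i_1},\ldots,u^d_{i_d}).
\]

\subsection{Homogeneous Polynomials over an Algebra}
Let $\mA$ be a real algebra of dimension $a$ with a Euclidean norm, identified with $V$ by an orthonormal basis. For associative $\mA$, the objective functions of degree $d$ are
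\begin{equation}\label{eq.obj}
f(x)=\sum_{i_1,\ldots,i_d=1}^n\lambda_{i_1\cdots i_d}(x_{i_1}x_{i_2}\cdots x_{i_d}),
\end{equation}
where the $\lambda_{i_1\cdots i_d}:\mA\to\mR$ are arbitrary linear functionals. Over each of $\mH$, $\mH_c$ and $\mH_s$, every functional has the form $y\mapsto\re(cy)$. Hence \eqref{eq.obj} is $\re H(x)$ for a general homogeneous polynomial $H$ with left coefficients, and over $\mH_c$ it is the model of \cite{source}. The dichotomy uses only the following property of these functions.

\begin{definition}\label{def.family}
A \emph{family} of degree $d$ is a sequence $W=(W_n)_{n\ge1}$, where $W_n$ is a linear space of real forms of degree $d$ on $V^n$, such that $x\mapsto f(Gx)$ belongs to $W_n$ whenever $f\in W_b$ and $G\in\mR^{b\times n}$. It is \emph{balanced} if no $W_n$ contains a nonzero nonnegative form, and \emph{unbalanced} otherwise.
\end{definition}

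The forms \eqref{eq.obj} constitute a family $W(\mA,d)$. One also obtains a family by allowing conjugates or coefficients between the variables, or by using bracketed products in a nonassociative algebra. Every family of odd degree is balanced. From now on, $(P)$ is the problem of maximizing a given $f\in W_n$ over $\bS^n$. Its optimal value is $v^*(f)$, and $\mu(f)$ is the mean of $f$ on $\bS^n$.

\begin{definition}
Let $\tau=\tau(n)\in(0,1]$. An algorithm for $(P)$ has \emph{approximation ratio} $\tau$ if its output $\hat x\in\bS^n$ satisfies $f(\hat x)\ge\tau v^*(f)$ whenever $v^*(f)>0$. It has \emph{mean-relative ratio} $\tau$ if $f(\hat x)-\mu(f)\ge\tau\,(v^*(f)-\mu(f))$. A randomized algorithm must succeed with probability at least $1/2$.
\end{definition}

The family is fixed, and all implicit constants may depend on it. To speak of bit complexity, we assume that each $W_n$ is spanned by forms with real algebraic coefficients. This holds if $\mA$ has algebraic structure constants. We use Tarski's transfer principle \cite{bcr} in the following form: a nonempty semialgebraic set defined over the real algebraic numbers contains an algebraic point. The finitely many constants chosen in this way lie in a real number field $\mF$ that depends only on $W$. An input is the dense coefficient list of $f$ over $\mF$, and an output is a nonzero vector over $\mF$, understood up to normalization. Arithmetic and comparisons in $\mF$ take polynomial time. The NP-hardness results for the algebras in Table \ref{tab} need only rational inputs.

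The class $\exists\mR$ consists of the problems that reduce in polynomial time to the feasibility of a system of real polynomial equations and inequalities. It contains NP, and $\forall\mR$ is the class of complements.

\subsection{A Motivating Example: Three Kinds of Quaternions}
Over $\mH_c$, multiplying $x$ by $\cos(\pi/d)+\bi\sin(\pi/d)$ changes the sign of $H(x)$, just as over $\mC$. Thus the model of \cite{source} is balanced in every degree. Over $\mH$ the element $-1$ also has $d$th roots, but they are not central for even $d$. The commutator $[x_1,x_2]=x_1x_2-x_2x_1$ is purely imaginary, so
\[
-\re\big([x_1,x_2]^2\big)=|[x_1,x_2]|^2\ge0 .
\]
By Theorem \ref{thm.main}, this identity alone rules out every approximation ratio for quartic polynomials over $\mH$. The split quaternions lie between the two cases. The following classification is proved in Appendix A.

\begin{proposition}\label{prop.class}
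Let $\mA$ be associative with a unit, and let $d\ge4$ be even.
\begin{enumerate}
\item[(1)] If $\mA$ has a central square root of $-1$, then $W(\mA,d)$ is balanced.
\item[(2)] If $\mR$ or $\mH$ is a quotient algebra of $\mA$, then $W(\mA,d)$ is unbalanced.
\item[(3)] If $\mA$ is commutative, then $W(\mA,d)$ is balanced if and only if $\mA$ contains a square root of $-1$.
\item[(4)] If $\mA$ is semisimple and has no central square root of $-1$, then $W(\mA,d)$ is unbalanced for all sufficiently large even $d$.
\item[(5)] $W(\mH_s,d)$ is balanced for $d=4$ and unbalanced for $d\ge6$.
\end{enumerate}
\end{proposition}

\section{Probability Inequality for Random Sampling}\label{sec.prob}
This section records the guarantee that will later be shown optimal. The proof combines the comparison of $L^\infty$ and $L^2$ norms used by Barvinok \cite{barvinok} with the fourth moment method of \cite{hv,agk}.

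\begin{theorem}\label{thm.sample}
Let $f$ be a form of even degree $d$ on $V^n$, and let $\xi$ be uniform on $\bS^n$. Then
\[
\operatorname{Prob}\left\{f(\xi)-\mu(f)\ge\frac{v^*(f)-\mu(f)}{4\cdot3^d\,(an)^{d/2}}\right\}\ge\frac1{16\cdot9^d}.
\]
\end{theorem}
\begin{proof}
Put $g(x)=f(x)-\mu(f)\|x\|^d$ and $s^2=\E g(\xi)^2$. We may assume $s>0$. Let $Y_1,\ldots,Y_m$ be an orthonormal basis in $L^2(\bS^n)$ of the forms of degree $d$, so that $m\le(an)^d$. The function $\sum_jY_j^2$ is rotation invariant and hence equals $m$ on the sphere. The Cauchy--Schwarz inequality gives $v^*(f)-\mu(f)\le(an)^{d/2}s$.

For a standard Gaussian vector $\zeta$, hypercontractivity \cite{odonnell} gives $\E g(\zeta)^4\le9^d(\E g(\zeta)^2)^2$. The length and direction of $\zeta$ are independent, and $\E\|\zeta\|^{4d}\ge(\E\|\zeta\|^{2d})^2$. Therefore $\E g(\xi)^4\le9^ds^4$, and H\"older's inequality yields $\E|g(\xi)|\ge3^{-d}s$. Since $g(\xi)$ has mean zero, its positive part $g_+$ satisfies $\E g_+\ge3^{-d}s/2$. By the Paley--Zygmund inequality,
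\[
\operatorname{Prob}\{g_+\ge\tfrac12\E g_+\}\ge\frac{(\E g_+)^2}{4s^2}\ge\frac1{16\cdot9^d}.\qedhere
\]
\end{proof}

Thus the best of a constant number of random points has mean-relative ratio $\Omega(n^{-d/2})$.

\section{Approximation for Balanced Families}\label{sec.bal}
Tensor relaxation finds a point where $|f|$ is large. The next lemma shows that its sign can be corrected in every balanced family.

\begin{lemma}\label{lem.flip}
The following are equivalent.
\begin{enumerate}
\item[(i)] $W$ is balanced.
\item[(ii)] $W_a$ contains no nonzero nonnegative form.
\item[(iii)] There are $T_1,\ldots,T_r\in\mR^{a\times a}$ such that, for all $n$, all $f\in W_n$ and all $x\in V^n$,
\begin{equation}\label{eq.flip}
f(x)=-\sum_{s=1}^rf(xT_s).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii). Assume (ii). Each $T\in V^a=\mR^{a\times a}$ defines the functional $g\mapsto g(T)$ on $W_a$. By homogeneity, the finite sums of these functionals form a convex cone in $W_a^*$. If the cone were not all of $W_a^*$, it would lie in a closed half-space, which would give a nonzero nonnegative member of $W_a$. Hence there are $T_s$ with $-g(I_a)=\sum_sg(T_s)$ for all $g\in W_a$. Given $f\in W_n$ and $x\in\mR^{n\times a}$, the form $g(y)=f(xy)$ belongs to $W_a$, and the last identity becomes \eqref{eq.flip}.
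\end{proof}

The $T_s$ can be chosen algebraic by the transfer principle. Condition (ii) also shows that balance can be decided by quantifier elimination.

\begin{algorithm}[ht]
\caption{Algorithm for $(P)$ in a balanced family}\label{alg}
1. Approximately solve $(F)$ for the symmetric tensor of $f$ on $\mR^{an}$, obtaining $u^1,\ldots,u^d$\;
2. Among the points $u=\frac1d\sum_k\beta_ku^k$ with $\beta\in\{\pm1\}^d$, choose one maximizing $|f(u)|$\;
3. Normalize the nonzero vectors among $u,uT_1,\ldots,uT_r$, and return the best one.
\end{algorithm}

\begin{theorem}\label{thm.balanced}
Let $W$ be a nonzero balanced family of degree $d\ge3$.
\begin{enumerate}
\item[(1)] If $(F)$ on $\mR^N$ has a polynomial-time algorithm with ratio $\rho(N)$, then Algorithm \ref{alg} solves $(P)$ in polynomial time with ratio $\Omega(\rho(an))$. In particular, $(P)$ admits the ratio $\Omega((\ln n/n)^{(d-2)/2})$.
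\item[(2)] There is an integer $c$ such that a polynomial-time algorithm for $(P)$ with ratio $\tau(n)$ gives one for $(F)$ on $\mR^N$ with ratio $\Omega(\tau(cN))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $f\ne0$. By \eqref{eq.polar}, Step 2 finds $u$ with $\|u\|\le1$ and
\[
|f(u)|\ge t:=d!\,d^{-d}\rho(an)\|f\|_\sigma .
\]
If $f(u)>0$, then $f(u/\|u\|)\ge t$. Otherwise $\sum_sf(uT_s)\ge t$ by \eqref{eq.flip}. Since $\|uT_s\|\le\|T_s\|$, one of the normalized vectors has value at least $t/\sum_s\|T_s\|^d$. As $\|f\|_\sigma\ge v^*(f)$, the first claim follows. The second uses So's deterministic polynomial-time algorithm for $(F)$, which has $\rho(N)=\Omega((\ln N/N)^{(d-2)/2})$ \cite{so}.

(2) Fix a nonzero $h\in W_b$ with algebraic coefficients, and put $X=V^b$. For a tensor $M$ on $\mR^N$, define
\[
f(u^1,\ldots,u^d)=(M\boxtimes h)(u^1,\ldots,u^d),\qquad u^k\in X^N,
\]
regarded as a form in the single vector $(u^1,\ldots,u^d)\in V^{dbN}$. Formula \eqref{eq.polar} for $h$ shows that $f\in W_{dbN}$. Taking each $u^k$ to be a product vector of norm $d^{-1/2}$ gives $v^*(f)\ge d^{-d/2}\|M\|_\sigma\|h\|_\sigma$. Let $u^{k,\alpha}\in\mR^N$ collect the $\alpha$th real coordinates of the $N$ blocks of $u^k$. Then
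\[
f(u^1,\ldots,u^d)=\sum_{\alpha_1,\ldots,\alpha_d=1}^{ab}h_{\alpha_1\cdots\alpha_d}\,M(u^{1,\alpha_1},\ldots,u^{d,\alpha_d}).
\]
At a feasible point of value at least $\tau v^*(f)$, one of these constantly many tuples satisfies $|M(\cdot)|=\Omega(\tau\|M\|_\sigma)$. Its vectors have norm at most one. Normalize them, and change one sign if necessary.
\end{proof}

\section{Inapproximability for Unbalanced Families}\label{sec.unbal}
Throughout this section, $W$ is unbalanced of even degree $d\ge4$. We fix a nonzero nonnegative $h\in W_b$, which can be chosen with algebraic coefficients. Our aim is to embed a hard real problem in $W$ with no loss in the optimal value. Kronecker products generally change the spectral norm by an uncontrolled constant factor, but this does not happen when one factor has nonnegative entries. This fact is known in quantum information \cite{zch}, and we include its short proof.

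\begin{lemma}\label{lem.kron}
If $M$ has nonnegative entries, then $\|M\boxtimes S\|_\sigma=\|M\|_\sigma\|S\|_\sigma$ for every tensor $S$.
\end{lemma}
\begin{proof}
For unit vectors $u^k\in X^N$, the vectors $(\|u^k_i\|)_{i\le N}$ are unit vectors of $\mR^N$. Hence
\[
(M\boxtimes S)(u^1,\ldots,u^d)\le\|S\|_\sigma\sum M_{i_1\cdots i_d}\|u^1_{i_1}\|\cdots\|u^d_{i_d}\|\le\|S\|_\sigma\|M\|_\sigma .
\]
Product vectors give the reverse inequality.
\end{proof}

For $x\in V^n$, define a form $\varphi_x$ on $\mR^{b\times n}$ and a number $q(x)$ by
\[
\varphi_x(G)=h(Gx),\qquad q(x)=\E\,\varphi_x(G),
\]
where the expectation is over a standard Gaussian matrix $G$. The polynomial map $G\mapsto h(G\,\cdot)$ takes values in $W_n$, so its coefficients lie in $W_n$. Consequently $q$ and every function $x\mapsto\langle S,\varphi_x\rangle$ belong to $W_n$. Their coefficients are computed in polynomial time by expanding $h(Gx)$.

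Let $U\in\mR^{n\times a}$ have orthonormal columns, and let $J_U:\mR^{b\times a}\to\mR^{b\times n}$ be the isometry $Z\mapsto ZU^\top$. For $y\in V^a$ we have $\varphi_{Uy}(G)=\varphi_y(GU)$, and $GU$ is again standard Gaussian. Therefore
\begin{equation}\label{eq.inv}
\varphi_{Uy}=J_U^{\otimes d}\varphi_y,\qquad q(Uy)=q(y).
\end{equation}
For $n\ge a$, the QR decomposition writes every $x\in V^n$ as $Uy$, with $\|y\|=\|x\|$. In particular,
\begin{equation}\label{eq.qbound}
0\le q(x)\le C\|x\|^d
\end{equation}
for a constant $C$ independent of $n$. The next lemma supplies the gadget.

\begin{lemma}\label{lem.ext}
There are an algebraic number $R>0$, a tensor $S_0$ on $\mR^{b\times a}$ with algebraic entries and $\|S_0\|_\sigma=1$, and constants $c,\kappa>0$, with the following properties.
\begin{enumerate}
\item[(1)] For all $n\ge a$, all $x\in V^n$ and all tensors $S$ of order $d$ on $\mR^{b\times n}$,
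\[
|\langle S,\varphi_x\rangle|\le R\,\|S\|_\sigma\,q(x).
\]
\item[(2)] For every $\eta\in(0,1]$ there is $y\in\bS^a$ with $\langle S_0,\varphi_y\rangle-(1-\eta)R\,q(y)\ge c\,\eta^\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\varphi\mapsto\E|\varphi(G)|$ is a norm on the finite-dimensional space of forms of degree $d$ on $\mR^{b\times a}$. Since $h\ge0$, this norm of $\varphi_y$ is exactly $q(y)$. Thus $q(y)=0$ implies $\varphi_y=0$, and
\[
K=\text{closure of }\{\varphi_y/q(y):y\in V^a,\ q(y)>0\}
\]
is compact and does not contain zero. It is nonempty because $\varphi_{I_a}=h$. Define
\begin{equation}\label{eq.R}
R=\max\{\langle S,\varphi\rangle:\varphi\in K,\ \|S\|_\sigma\le1\}>0 .
\end{equation}
The maximizing pairs form a nonempty semialgebraic set defined over the real algebraic numbers. Choose an algebraic pair $(S_0,\varphi_0)$ in it. Then $R$ is algebraic and $\|S_0\|_\sigma=1$.

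For (1), write $x=Uy$. By \eqref{eq.inv}, $\langle S,\varphi_x\rangle=\langle S',\varphi_y\rangle$, where $S'=S(J_U\,\cdot,\ldots,J_U\,\cdot)$ satisfies $\|S'\|_\sigma\le\|S\|_\sigma$. If $q(y)=0$, both sides of (1) vanish. Otherwise, apply \eqref{eq.R} to $\pm S'$ and $\varphi_y/q(y)$.

For (2), let $\psi(\eta)$ be the maximum over $y\in\bS^a$ of the left-hand side. Since $\varphi_0$ is a limit of points $\varphi_y/q(y)$, we have $\psi(\eta)>0$ for every $\eta>0$. The function $\psi$ is semialgebraic and nondecreasing. Semialgebraic functions grow at most polynomially at infinity \cite[Section 2.6]{bcr}. Applying this to $t\mapsto1/\psi(1/t)$ gives $\psi(\eta)\ge c\,\eta^\kappa$ on $(0,1]$.
\end{proof}

Now let $M$ be a form of degree $d$ on $\mR^N$, and let $S$ be a tensor on $\mR^{b\times a}$. Identifying $\mR^{b\times aN}$ with $(\mR^{b\times a})^N$, we define $g_{M,S}\in W_{aN}$ by
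\[
g_{M,S}(x)=\langle M\boxtimes S,\varphi_x\rangle .
\]
This form is bilinear in $(M,S)$. If $M$ has nonnegative coefficients, then $\|M\|_\sigma=\max_{\|z\|=1}M(z)$ by Banach's theorem, and Lemmas \ref{lem.kron} and \ref{lem.ext} give
\begin{equation}\label{eq.upper}
|g_{M,S}(x)|\le R\,\|M\|_\sigma\|S\|_\sigma\,q(x).
\end{equation}
For a unit vector $z\in\mR^N$ and $y\in\bS^a$, put $z\otimes y=(z_1y,\ldots,z_Ny)\in\bS^{aN}$. Taking $U=z\otimes I_a$ in \eqref{eq.inv}, so that $J_UZ=(z_1Z,\ldots,z_NZ)$, we obtain
\begin{equation}\label{eq.lower}
g_{M,S}(z\otimes y)=M(z)\langle S,\varphi_y\rangle,\qquad q(z\otimes y)=q(y).
\end{equation}
For $S=S_0$, these two estimates match.

\begin{theorem}\label{thm.transfer}
For every form $M$ of degree $d$ on $\mR^N$ with nonnegative coefficients, and every $L\ge0$,
\[
LR\,q-g_{M,S_0}\ge0\ \text{ on }V^{aN}\quad\Longleftrightarrow\quad\max_{\|z\|=1}M(z)\le L .
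\]
\end{theorem}
\begin{proof}
The implication from right to left is \eqref{eq.upper}. Conversely, suppose $M(z)>L$ for a unit vector $z$. Choose $\eta\in(0,1]$ with $(1-\eta)M(z)=L$, and take $y$ from Lemma \ref{lem.ext}(2). By \eqref{eq.lower},
\[
(g_{M,S_0}-LR\,q)(z\otimes y)=M(z)\big(\langle S_0,\varphi_y\rangle-(1-\eta)R\,q(y)\big)>0.\qedhere
\]
\end{proof}

The restriction to nonnegative coefficients does not make the real problem easier, as the next lemma shows. Its proof is in Appendix B.

\begin{lemma}\label{lem.etr}
Given a quartic form $M$ with nonnegative integer coefficients and a positive integer $L$, it is $\exists\mR$-hard to decide whether $\max_{\|z\|=1}M(z)>L$.
\end{lemma}

We can now prove the main theorem. Recall that a \emph{spectrahedral shadow} is a linear image of the feasible set of a semidefinite program.

\begin{theorem}\label{thm.main}
Let $W$ be an unbalanced family of degree $d\ge4$.
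\begin{enumerate}
\item[(1)] Deciding whether $v^*(f)>0$ for a given $f\in W_n$ is $\exists\mR$-complete.
\item[(2)] Among the $f\in W_n$ with $|f|\le1$ on $\bS^n$, it is NP-hard to distinguish $v^*(f)\le0$ from $v^*(f)\ge n^{-O(1)}$. Hence no polynomial-time algorithm for $(P)$ has a positive approximation ratio unless $\mathrm P=\mathrm{NP}$.
\item[(3)] For every $\epsilon\in(0,d/2)$, no polynomial-time algorithm has mean-relative ratio $n^{-d/2+\epsilon}$ unless $\mathrm P=\mathrm{NP}$. Under the Exponential Time Hypothesis, the same holds for $(\ln n)^\beta n^{-d/2}$, for some constant $\beta$.
\item[(4)] For $n\ge5a$, the cone of nonnegative forms in $W_n$ is not a spectrahedral shadow.
\end{enumerate}
Parts (2) and (3) hold for inputs over the field generated by the coefficients of $h$. They extend to randomized algorithms under $\mathrm{NP}\ne\mathrm{RP}$ and the randomized Exponential Time Hypothesis, respectively.
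\end{theorem}
\begin{proof}
(1) The problem belongs to $\exists\mR$, since a generator of $\mF$ is specified by its minimal polynomial and an isolating interval. For hardness, multiply the quartic in Lemma \ref{lem.etr} by $\|z\|^{d-4}$. This preserves both the nonnegativity of its coefficients and its values on the sphere. Then apply Theorem \ref{thm.transfer}.

(2) We reduce from the question whether a graph on $N$ vertices has a clique of size $k$, where $3\le k\le N$. Let $B$ be its adjacency matrix and $\omega$ its clique number, and put
\begin{equation}\label{eq.MB}
M_B(z)=\|z\|^{d-4}\sum_{i,j}B_{ij}z_i^2z_j^2 .
\end{equation}
The Motzkin--Straus theorem \cite{ms} gives $\|M_B\|_\sigma=1-1/\omega$. Let
\[
m_1=1-\frac1k,\qquad m_0=1-\frac1{k-1},\qquad\delta=m_1-m_0\ge N^{-2}.
\]
Since $S_0$ and $R$ are fixed and algebraic, we can compute in polynomial time a rational tensor $S$ and a rational number $\theta$ with
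\[
\|S-S_0\|_\sigma\le\delta/8,\qquad m_0+\delta/8\le\theta/R\le m_0+3\delta/8 .
\]
Set $f=g_{M_B,S}-\theta q\in W_{aN}$. Its coefficients lie in the field generated by those of $h$. By \eqref{eq.qbound} and \eqref{eq.upper},
\begin{equation}\label{eq.fbound}
|f(x)|\le3RC\|x\|^d .
\end{equation}
If $\omega<k$, then \eqref{eq.upper} gives $g_{M_B,S}\le Rm_0(1+\delta/8)q\le\theta q$, so $f\le0$. If $\omega\ge k$, let $z$ be the normalized indicator of a $k$-clique, so that $M_B(z)=m_1$. Take $y$ from Lemma \ref{lem.ext}(2) with $\eta=\delta/2$. By \eqref{eq.lower} and Lemma \ref{lem.ext}(1) applied to $S-S_0$,
\begin{align*}
f(z\otimes y)&\ge m_1\langle S_0,\varphi_y\rangle-R(m_1-\delta/2)\,q(y)\\
&\ge m_1\big(\langle S_0,\varphi_y\rangle-(1-\delta/2)R\,q(y)\big)\ \ge\ c_1N^{-2\kappa}
\end{align*}
for a constant $c_1>0$. Dividing $f$ by a fixed integer larger than $3RC$ proves the gap statement. An algorithm with a positive ratio returns a point with $f>0$ exactly when $\omega\ge k$.

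(3) Regard the form $f$ from (2) as a member of $W_n$ that depends only on the first $aN$ entries, where $n>aN$. Let $\xi'$ consist of the corresponding $a^2N$ real coordinates of a uniform $\xi\in\bS^n$. By \eqref{eq.fbound},
\[
|\mu(f)|\le3RC\,\E\|\xi'\|^d=3RC\prod_{j=0}^{d/2-1}\frac{a^2N+2j}{an+2j}\le C_1\Big(\frac Nn\Big)^{d/2}.
\]
If $\omega\ge k$, an algorithm with mean-relative ratio $\tau$ returns $\hat x$ with
\[
f(\hat x)\ge\tau v^*(f)+(1-\tau)\mu(f)\ge c_1\tau N^{-2\kappa}-C_1(N/n)^{d/2}.
\]
This is positive as soon as
\begin{equation}\label{eq.cond}
\tau\,n^{d/2}>(C_1/c_1)\,N^{2\kappa+d/2}.
\end{equation}
If $\omega<k$, then $f(\hat x)\le0$. So the sign of $f(\hat x)$ decides the clique problem whenever \eqref{eq.cond} holds.

For $\tau=n^{-d/2+\epsilon}$, condition \eqref{eq.cond} holds with $n$ polynomial in $N$. For $\tau=(\ln n)^\beta n^{-d/2}$ with $\beta=4\kappa+d+1$, it holds with $n=2^{\lceil\sqrt N\rceil}$ and $N$ large. The clique problem is then solved in time $2^{O(\sqrt N)}$, whereas the Exponential Time Hypothesis excludes time $2^{o(N)}$ \cite{ipz}. With a randomized algorithm, the tests in (2) and (3) have one-sided error.

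(4) Spectrahedral shadows are closed under linear images, linear preimages and finite intersections. The cone for $n=5a$ is a linear preimage of the cone for any larger $n$, so it suffices to consider $n=5a$. Suppose that this cone is a spectrahedral shadow. Let $B$ range over the symmetric $5\times5$ matrices with nonnegative entries, and define $M_B$ by \eqref{eq.MB}. Then
\[
Z=\{(B,L):L\ge0,\ LR\,q-g_{M_B,S_0}\ge0\}
\]
is a spectrahedral shadow. By Theorem \ref{thm.transfer}, the last inequality says that $L\mathbf 1\mathbf 1^\top-B$ is copositive, that is, its quadratic form is nonnegative on $\mR^5_{\ge0}$. Every copositive matrix has this form for large $L$. Thus the cone of copositive $5\times5$ matrices is a linear image of $Z$. Bodirsky, Kummer and Thom \cite{bkt} proved that this cone is not a spectrahedral shadow, a contradiction.
\end{proof}

Theorems \ref{thm.sample}, \ref{thm.balanced} and \ref{thm.main} together give the dichotomy.

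\begin{corollary}\label{cor.dich}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $W$ be a family of degree $d\ge3$. Then $(P)$ has a polynomial-time algorithm with a positive approximation ratio if and only if $W$ is balanced. In the balanced case, the ratio $\Omega((\ln n/n)^{(d-2)/2})$ is attainable. In the unbalanced case, random sampling attains the optimal exponent $-d/2$ of the mean-relative ratio.
\end{corollary}

\begin{remark}
Over $\mH$, the form $h$ in Appendix A is the real part of a polynomial with integer coefficients and no conjugates. The hard instances in parts (2) and (3) are rational combinations of its substitutions, so they are real parts of such polynomials with rational coefficients. Part (1) uses $R$ and $S_0$ exactly, and we prove it only over the fixed number field $\mF$.
\end{remark}

\section{Further Examples}\label{sec.ex}
Definition \ref{def.family} does not refer to a multiplication, and many positivity conditions fit it. In each item below, the displayed forms constitute a family whose variable $x$ has the indicated vectors as its columns.
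\begin{enumerate}
\item[(a)] Convexity of a real form $p$ of even degree $d\ge4$ is nonnegativity of $v^\top\nabla^2p(u)v$. A nonnegative member comes from $p=u_1^d$.
\item[(b)] Plurisubharmonicity of a real form $p$ on $\mC^n$ of even degree $d\ge4$ is nonnegativity of $\sum_{j,k}\partial_j\bar\partial_kp(u)\,v_j\bar v_k$. A nonnegative member comes from $p=|u_1|^d$.
\item[(c)] Nonnegative sectional curvature is nonnegativity of a quadratic form evaluated at $u\wedge v$. A nonnegative member is $(u_1v_2-u_2v_1)^2$.
\item[(d)] For fixed $k$, a quadratic form $Q$ on matrices is nonnegative in rank at most $k$ if $Q(\sum_{s\le k}u^s(v^s)^\top)\ge0$. A nonnegative member comes from the square of one matrix entry.
\end{enumerate}

\begin{corollary}
Each of the conditions (a)--(d) is coNP-hard to decide for rational inputs, and $\forall\mR$-complete over a fixed real number field. In sufficiently large dimension, none of them defines a spectrahedral shadow.
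\end{corollary}

Several individual cases were known \cite{lnqy,aopt,bdj,bkm}. Theorem \ref{thm.main} shows that they share a cause, and that no unbalanced family of degree at least four escapes it.

\begin{remark}
Lemma \ref{lem.kron} also gives the exact optimum of the test instance in \cite[Section 6]{source}. That instance is the Kronecker product of the all-ones $n\times n\times n$ tensor with $S(x,y,z)=\re(xyz)$ on $\mH_c$. Write $x=x_+\frac{1+\bj}2+x_-\frac{1-\bj}2$ with $x_\pm\in\mC$. Then $|x|^2=\frac12(|x_+|^2+|x_-|^2)$ and $S=\frac12\sum_\pm\re(x_\pm y_\pm z_\pm)$, so $\|S\|_\sigma=\sqrt2$. The optimum is therefore $\sqrt2\,n^{3/2}$. This explains why the ratios reported there against the upper bound $2n^{3/2}$ all stay below $1/\sqrt2\approx0.707$.
\end{remark}

\section{Conclusions}
The approximability of sphere-constrained polynomial optimization over a real algebra is decided by whether a nonzero nonnegative objective function exists. If none exists, tensor relaxation gives a true approximation ratio. If one exists, no ratio is possible, and random sampling has the best exponent relative to the mean. In particular, true ratios extend from the commutative quaternions to Hamilton's quaternions in odd degrees, and fail in every even degree $d\ge4$. We have not determined the best ratio in the balanced case. Theorem \ref{thm.balanced} shows that this is one and the same question for all algebras, namely the approximability of the real tensor spectral norm.

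\appendix
\section*{Appendix A: Proof of Proposition \ref{prop.class}}
A nonzero nonnegative form \eqref{eq.obj} over a quotient of $\mA$ pulls back to one over $\mA$. We use this in (2) and (4).

(1) Let $\iota$ be central with $\iota^2=-1$, and put $u=\cos(\pi/d)+\iota\sin(\pi/d)$. Then $f(ux)=-f(x)$ for every $f$ in the family.

(2) Over $\mR$, take $x_1^d$. Over $\mH$, define $c_2=[x_1,x_2]$ and $c_s=[x_s,c_{s-1}]$. Each $c_s$ is purely imaginary. It is not identically zero, because a nonzero imaginary quaternion is not central. Take $h=-\re(c_{d/2}^2)=|c_{d/2}|^2$.

(3) A commutative $\mA$ is a product of local algebras, each with residue field $\mR$ or $\mC$. If $\mR$ occurs, then $-1$ has no square root in $\mA$ and (2) applies. Otherwise, Hensel's lemma lifts a simple root of $t^2+1$ to each factor, and (1) applies.

(4) By Wedderburn's theorem, $\mA$ has a simple factor $\mathbb B$ equal to $M_k(\mR)$ or $M_k(\mH)$. Thus $\mathbb B\otimes\mC=M_m(\mC)$ for some $m$. There is a multilinear noncommutative polynomial $p(x_1,\ldots,x_r)$ with integer coefficients whose values on $M_m(\mC)$ are scalar and not all zero \cite{razmyslov}. By multilinearity it does not vanish identically on $\mathbb B$, and its values there are real scalars. For $s\ge r$, replace $x_1$ by $x_1x_{r+1}\cdots x_s$. This gives a polynomial of degree $s$ with the same two properties, since the new variables may be set to $1$. Its square defines a nonzero nonnegative form of degree $2s$.

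(5) Identify $\mH_s$ with $M_2(\mR)$. For traceless $U$ and $U'$, the matrix $UU'+U'U$ is scalar. Hence we may take $p=[x_1,x_2][x_3,x_4]+[x_3,x_4][x_1,x_2]$ in (4), which covers all even $d\ge8$.

For $d=6$, the same identity shows that $\tr(UU'U'')$ is alternating on the three-dimensional space of traceless matrices. In coordinates it is a nonzero multiple of the determinant. The commutator is alternating and maps onto this space, so $[U,U']=\Lambda(U\times U')$ for an invertible linear map $\Lambda$. If $U_i$ is the traceless part of $x_i$, then for a constant $c\ne0$,
\[
\tr\big([x_1,x_2][x_2,x_3][x_3,x_1]\big)=c\det(U_1\times U_2,\,U_2\times U_3,\,U_3\times U_1)=c\det(U_1,U_2,U_3)^2 .
\]
This form or its negative is nonzero and nonnegative.

For $d=4$, suppose that $h$ is a nonzero nonnegative member. Averaging over simultaneous conjugation by $O(2)$ preserves these properties, and turns each functional in \eqref{eq.obj} into a multiple of the trace. By Wick's formula and cyclicity of the trace, the Gaussian average $q(x)=\E h(Gx)$ then equals
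\[
q(x)=\alpha\sum_{i,j}\tr(x_i^2x_j^2)+\alpha'\sum_{i,j}\tr(x_ix_jx_ix_j),
\]
with $\alpha,\alpha'$ independent of $n$. It is nonnegative, and nonzero for large $n$. Since $\tr(x_1^4)$ takes both signs, $\alpha+\alpha'=0$. Thus $q=\frac{\alpha'}2\sum_{i,j}\tr([x_i,x_j]^2)$. Every traceless matrix is a commutator, so $\tr([x_1,x_2]^2)$ takes both signs as well. Hence $\alpha'=0$ and $q=0$, a contradiction. \qed

\section*{Appendix B: Proof of Lemma \ref{lem.etr}}
Deciding whether an integer quartic form $Q$ takes a positive value is $\exists\mR$-hard (see \cite{bdj}). After writing each variable as a difference of two new ones, we may ask whether $Q(p)>0$ for some $p\ge0$. Write $Q=\sum Q_{ijkl}p_ip_jp_kp_l$ with integers $Q_{ijkl}$, where all ordered quadruples are included, and let $D=30\sum|Q_{ijkl}|$. Introduce variables $t,z_0,z_i,z_{ij},z_{ijkl}$. Let $\mathcal C$ be the list of quadratic forms
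\[
z_0^2-\sum z_i^2,\quad z_0^2-\sum z_{ij}^2,\quad z_0^2-\sum z_{ijkl}^2,\quad z_0z_{ij}-z_iz_j,\quad z_0z_{ijkl}-z_{ij}z_{kl},
\]
and define
\[
w=\sum Q_{ijkl}z_{ijkl}^2,\qquad \Phi=2t^2w-t^4-D^2\sum_{e\in\mathcal C}e^2 .
\]
We claim that $\Phi$ takes a positive value if and only if $Q(p)>0$ for some $p\ge0$.

Suppose that $Q(p)>0$, where $p\ge0$ and $\sum p_i=1$. Set $z_0=1$, $z_i=\sqrt{p_i}$, $z_{ij}=z_iz_j$, $z_{ijkl}=z_{ij}z_{kl}$ and $t^2=Q(p)$. All members of $\mathcal C$ vanish, and $\Phi=Q(p)^2>0$.

Suppose instead that $Q\le0$ on the nonnegative orthant, and put $\Delta=\max_{e\in\mathcal C}|e|$. We show that $w\le D\Delta$. By homogeneity and continuity we may take $z_0=1$. If $\Delta\ge1$, then $\sum z_{ijkl}^2\le2\Delta$, and the bound follows. If $\Delta<1$, every $z$-variable has square at most $2$. Hence
\[
|z_{ijkl}-z_iz_jz_kz_l|\le(1+|z_{kl}|+|z_iz_j|)\Delta\le5\Delta,\qquad|z_{ijkl}+z_iz_jz_kz_l|\le6 .
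\]
It follows that $w\le Q(z_1^2,z_2^2,\ldots)+D\Delta\le D\Delta$. Therefore $\Phi\le-(t^2-D\Delta)^2\le0$, which proves the claim.

The cross terms of the binomials in $\mathcal C$ enter $\Phi$ with a plus sign. So every monomial of $\Phi$ with a negative coefficient is a product of two squares of variables. Let $L$ be the largest absolute value of a coefficient of $\Phi$. Then $M=\Phi+L\|(t,z)\|^4$ has nonnegative integer coefficients, and its maximum on the unit sphere exceeds $L$ exactly when $\Phi$ takes a positive value. \qed

\end{document}
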